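# Riemannian Langevin Dynamics: Self-Stabilization of the Extrinsic Euler–Maruyama Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric discretizations of stochastic differential equations on a submanifold $\mathcal M\subset\mathbb R^n$ can be analyzed through a Euclidean Euler–Maruyama chain whose Itô coefficients are read at the nearest point of $\mathcal M$. This chain leaves $\mathcal M$ and is never put back. We show that, for compact $\mathcal M$, it nevertheless stabilizes itself. With step size $h$ and real-analytic $\mathcal M$, it needs $\exp((r^2+O(r^3))/h)$ steps to reach distance $r$, and for hypersurfaces we find the exponent exactly. In the meantime its normal displacement is asymptotically Gaussian with variance $h/2$ in each normal direction within the affine hull of $\mathcal M$, whatever the manifold, the position and the drift. As an application, the nearest points of the driftless chain sample the uniform distribution to second order, whereas projecting after every step can lose an order. A trapezoidal drift extends this to Riemannian Langevin dynamics.

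## 1 Introduction

Sampling and generative modeling on a submanifold $\mathcal M\subset\mathbb R^n$ both require simulating the stochastic differential equation (SDE)
$$dX_t=V(X_t)\,dt+dB^{\mathcal M}_t .$$
For $V=-\frac12\nabla\phi$ this is Riemannian Langevin dynamics (RLD), with invariant law $\mu_\phi\propto e^{-\phi}\,\mathrm{vol}$. In ambient Itô form, the noise coefficient is the tangent projection $P$. The drift is $U=V+A$, where $A=\frac12\operatorname{tr}\mathrm{II}$ and $\mathrm{II}$ is the second fundamental form.

Zhan and Sugiyama (2026) proved strong order $1/2$ for the geometric Euler–Maruyama scheme by way of an auxiliary chain. They extend $U$ and $P$ by composing with the nearest-point map $\pi$, and apply the Euclidean Euler–Maruyama (EM) scheme. Near $\mathcal M$ this gives
$$Y_{k+1}=Y_k+h\,U(\pi Y_k)+\sqrt h\,P(\pi Y_k)\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I_n)\ \text{i.i.d.}\tag{1}$$
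We call (1) the *extrinsic scheme*. Their estimates keep it within $O(\sqrt h)$ of $\mathcal M$ on a bounded time interval, with a constant that grows at least exponentially in the length of the interval.

What does this chain do if it is left running? Each step makes a random normal error of size $h$, and no term was added to correct it. One would expect the errors to accumulate and carry the chain away after about $h^{-2}$ steps.

**Our results.** The chain survives exponentially long, and to leading order its distance from $\mathcal M$ does not depend on the curvature. Let $\mathcal M$ be compact, with principal curvatures bounded by $\kappa$, and identify $\mathbb R^n$ with its affine hull. Informally, we prove the following.

**Theorem 1 (Lifetime, see Theorem 4).** *The number $\tau$ of steps needed to reach distance $r$ from $\mathcal M$ is exponentially large in $1/h$. For real-analytic $\mathcal M$,*
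$$r^2-\tfrac13\kappa r^3-o(1)\le h\log\mathbb E\tau\le r^2+\tfrac12\kappa r^3+o(1).$$
*For real-analytic hypersurfaces the limit is an explicit integral. Given $\kappa$, it is smallest for the round sphere.*

**Theorem 2 (Universal Gaussian law, see Theorem 5).** *After a burn-in, and for exponentially many steps, $h^{-1/2}(Y_k-\pi Y_k)$ is asymptotically $\mathcal N(0,\frac12I)$ on the normal space at $\pi Y_k$.*

**Theorem 3 (Second-order sampling, see Corollary 11).** *Let $V=0$, and let $\mu$ be the uniform distribution on $\mathcal M$. In the same time range, up to weak errors $O(h^2)$,*
$$Y_k\sim\mu*\mathcal N(0,\tfrac h2I_n),\qquad \pi Y_k\sim\mu .$$
*With a trapezoidal drift, $\pi Y_k$ samples every smooth $\mu_\phi$ to the same order.*

**Technical overview.** The Itô correction $A(\pi y)$ is right for $\mathcal M$ but wrong for the tube through $y$. The mismatch never increases the distance to $\mathcal M$. To first order it is a restoring force governed by the operator $\langle K\nu,\nu\rangle=\operatorname{tr}S_\nu^2$, where $S_\nu$ is the shape operator. The covariance of the one-step normal error is a multiple of the same operator, so $K$ cancels at equilibrium. The lifetime comes from the exact moment generating function of the leading one-step error.

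**Contributions.**

1. We determine the long-time behavior of (1) with no convexity or Bakry–Émery condition, and without assuming that $K$ is invertible.
2. We compute the full first-order bias of (1) for RLD, and identify the part of it that is an isotropic Gaussian blur.

Sections 2 and 3 cover earlier work and notation. Section 4 treats self-stabilization, Section 5 treats sampling, and Section 6 lists what remains open. The appendices contain the remaining proofs.

## 2 Related Works

**Schemes on and near manifolds.** Most samplers return to the manifold at each step, by a projection (Ciccotti et al., 2008; Zhang, 2020) or by a retraction or geodesic step (Nguyen and Sommer, 2024; Bharath et al., 2025). Armstrong and King (2022) stay close to it on finite horizons by using high-order ODE solvers. Constraint stabilization (Baumgarte, 1972) and landing methods (Zhang et al., 2022; Jeon et al., 2025) add an attracting drift of tunable strength. The chain (1) uses none of these devices. The closest result is the finite-horizon bound of Zhan and Sugiyama (2026), and we know of no earlier long-time analysis.

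**Error laws and exit times.** At a fixed horizon, the EM error divided by $\sqrt h$ converges to the solution of a linear SDE (Kurtz and Protter, 1991; Jacod and Protter, 1998). That limit depends on the geometry. Theorem 5 concerns exponentially long horizons, where this dependence disappears from the normal component.

Our exit estimates use the exponential martingales and changes of measure of Freidlin and Wentzell (2012) and Kifer (1990), although here the tangential noise is not small. The operator $K$ is that of Simons (1968). The inequality behind the restoring force is familiar from the distance-function approach to mean curvature flow (Ambrosio and Soner, 1996).

**Second-order samplers.** Our weak error analysis follows the telescoping method of Talay and Tubaro (1990). The idea of gaining an order for the invariant law by postprocessing appears in Leimkuhler and Matthews (2013) and Vilmart (2015). Second order on manifolds is not new in itself: Laurent and Vilmart (2022) obtain it with projected Runge–Kutta stages. The new point is that, for (1), the curvature requires no additional stage.

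## 3 Preliminaries

### 3.1 Tubular Geometry

Let $\mathcal M\subset\mathbb R^n$ be a smooth, compact, connected submanifold without boundary, of dimension $m\ge1$. For a normal vector $\nu$, define $S_\nu$ by $\langle S_\nu u,v\rangle=\langle\mathrm{II}(u,v),\nu\rangle$. Let $\mathbb S$ be the unit normal bundle. It has two components if $n-m=1$ and is connected otherwise. Put
$$\kappa=\max_{\omega\in\mathbb S}\|S_\omega\|_{\rm op},\qquad s(\omega)=\operatorname{tr}S_\omega^2,\qquad \langle K\nu,\nu'\rangle=\operatorname{tr}(S_\nu S_{\nu'}).$$

Let $\rho(y)=d(y,\mathcal M)$ and $\mathcal V_r=\{\rho<r\}$. We fix $0<r\le\frac14\operatorname{reach}(\mathcal M)$, so that $\kappa r\le\frac14$. Points of $\mathcal V_{4r}$ are written
$$y=x+\nu=x+\rho\omega,\qquad x=\pi y,\quad\omega\in\mathbb S,$$
and we set $s(y)=s(\omega)$ for $y\notin\mathcal M$. With $J=(I-S_\nu)^{-1}$, one has $D\pi=JP$ (Zhan and Sugiyama, 2026, Appendix D). Since $\rho^2/2$ has gradient $y-\pi y$,
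$$D^2(\rho^2/2)=(-S_\nu J)\oplus I\quad\text{on }T_x\mathcal M\oplus N_x\mathcal M.\tag{2}$$

A normal field $\omega(t)$ along a curve $x(t)$ is *parallel* if $\dot\omega=-S_\omega\dot x$. For constant $\rho$, we then call $x(t)+\rho\omega(t)$ a *horizontal curve*, and its points *parallel translates* of one another. Its velocity $(I-\rho S_\omega)\dot x$ lies in $T_{x(t)}\mathcal M$.

### 3.2 Extended SDE and Its EM Scheme

Let $\chi$ be a smooth cutoff, compactly supported in the tube of radius $\operatorname{reach}(\mathcal M)$ and equal to $1$ on $\mathcal V_r$. The cutoff of Zhan and Sugiyama is of this kind. For a function $F$ on $\mathcal M$, put $\tilde F=\chi\,F\circ\pi$. Let $X^y$ solve
$$dX_t=\tilde U(X_t)\,dt+\tilde P(X_t)\,dW_t,\qquad X_0=y,\tag{3}$$
and let $L$ be its generator. Let $Y$ be the EM scheme of (3), with transition operator $T_h$, and set
$$t_k=kh,\qquad\tau=\min\{k:\rho(Y_k)\ge r\}.$$
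Up to step $\tau$, the chain is (1). Changing $\chi$ outside $\mathcal V_r$ will affect none of our statements, so in proofs we take $\chi=1$ on $\mathcal V_{3r}$.

We use three standard facts.

* For $T,p<\infty$ and $Y_0=y$, the usual coupling gives, uniformly in $y$,
$$\Big\|\max_{t_k\le T}|Y_k-X^y_{t_k}|\Big\|_{L^p}\le C_{p,T}\sqrt h .\tag{4}$$
See Zhan and Sugiyama (2026, Appendix I).
* On $\mathcal M$, we have $Lf=L_{\mathcal M}(f|_{\mathcal M})$ with $L_{\mathcal M}=\frac12\Delta_{\mathcal M}+V$ (Hsu, 2002). This elliptic operator has a unique invariant probability $\mu$, and its semigroup converges to $\mu$ uniformly and exponentially fast.
* Replace the noise of a smooth Stratonovich SDE by a smooth control. Every neighborhood of the controlled solution at time $t$ contains the diffusion at time $t$ with positive probability (Stroock and Varadhan, 1972).

Constants $C,\lambda>0$ may change from line to line. They do not depend on $h$, $k$ or the initial point, and $h$ is always sufficiently small.

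## 4 Self-Stabilization of the Extrinsic Scheme

### 4.1 Main Results

The first assumption below is in force throughout. The other two serve only to identify the lifetime exponent.

**Assumption I.** $V$ is smooth, $Y_0\in\mathcal M$, and $\mathcal M$ lies in no affine hyperplane.

**Assumption II.** No nonconstant affine function, restricted to $\mathcal M$, vanishes to infinite order at a point.

**Assumption III.** The parallel translates of each $\omega\in\mathbb S$ are dense in its component of $\mathbb S$.

**Remark.** The hyperplane condition loses no generality, because the chain never leaves the affine hull of $\mathcal M$. Assumption II then holds for every real-analytic $\mathcal M$. Assumption III holds for every hypersurface, and whenever the normal holonomy group is transitive on unit normals.

For $0<\rho\le r$ and $S_\omega\ne0$, let $\theta_\omega(\rho)$ be the unique root in $(0,3\rho]$ of
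$$\det\big(I+(\theta-\rho)S_\omega\big)=e^{\theta\operatorname{tr}S_\omega}\det(I-\rho S_\omega).\tag{5}$$
Put $\theta_\omega(\rho)=2\rho$ if $S_\omega=0$. Appendix B.1 shows that this function is well defined and continuous. With $\mathcal C$ ranging over the components of $\mathbb S$, define
$$\theta_{\mathcal C}(\rho)=\min_{\omega\in\mathcal C}\theta_\omega(\rho),\qquad Q(r)=\min_{\mathcal C}\int_0^r\theta_{\mathcal C}(\rho)\,d\rho .$$

**Theorem 4.**

1. *There is $Q_0>0$ such that, for each $c<Q_0$ and all small $h$,*
$$\mathbb P(\tau\le k)\le k\,e^{-c/h}\quad\text{for all }k.$$
*Under Assumption II, one can take $Q_0=Q(r)$.*
2. *We have $\limsup_{h\to0}h\log\mathbb E\tau\le r^2+\frac12\kappa r^3$. Under Assumption III, the right side can be replaced by $Q(r)$.*
3. *If $Q_{\rm sph}$ is the function $Q$ of a round sphere of radius $1/\kappa$, then*
$$r^2-\tfrac13\kappa r^3\le Q_{\rm sph}(r)\le Q(r)<r^2 .$$

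*In particular, under Assumptions II and III, $h\log\mathbb E\tau\to Q(r)$, and $h\log\tau\to Q(r)$ in probability.*

Let $\mathcal P_j$ be the space of smooth functions on $N\mathcal M$ that are homogeneous polynomials of degree $j$ on each fiber, and let $\mathcal P_{\le d}=\bigoplus_{j\le d}\mathcal P_j$. Let $\gamma$ be the law of $(x,z)$, where $x\sim\mu$ and, given $x$, $z\sim\mathcal N(0,\frac12I)$ on $N_x\mathcal M$.

**Theorem 5.** *Let $c<Q_0$ and $f\in\mathcal P_{\le d}$. For all $k\le e^{c/h}$,*
$$\left|\mathbb E\Big[f\Big(\pi Y_k,\frac{Y_k-\pi Y_k}{\sqrt h}\Big);\,k<\tau\Big]-\gamma(f)\right|\le C\big(\sqrt h+e^{-\lambda t_k}\big).$$
*Hence this pair converges in law to $\gamma$ as $h\to0$ and $t_k\to\infty$ with $k\le e^{c/h}$. In particular, $2\rho(Y_k)^2/h$ converges in law to $\chi^2_{n-m}$.*

**Remark.** It matters that the *Itô* coefficients are extended. On the unit sphere with $V=0$, extending the Stratonovich coefficients instead gives the Itô drift $-my/(2|y|^2)$. Its EM scheme satisfies
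$$|Y_{k+1}|^2=|Y_k|^2+h\big(|P\xi_k|^2-m\big)+\frac{h^2m^2}{4|Y_k|^2}.$$
This is a submartingale whose increments have variance $2mh^2$, so that chain does leave the tube after $O(h^{-2})$ steps.

### 4.2 Ideas for Proving Theorems 4 and 5

Start at $y=x+\rho\omega$, and let $\xi=P(x)\xi_0$. To leading order, one step changes $\rho$ by $hR_y(\xi)$, where
$$R_y(\xi)=\tfrac12\operatorname{tr}S_\omega-\tfrac12\langle S_\omega J\xi,\xi\rangle .\tag{6}$$
For small $\rho$, this variable has mean about $-\rho s/2$ and variance about $s/2$. An autoregression with these parameters has stationary variance about $h/2$ for every $s>0$. Equation (5) says exactly that $\mathbb E e^{\theta R_y}=1$, which suggests that climbing by $d\rho$ has probability $e^{-\theta\,d\rho/h}$. Horizontal moves are free on this scale, which explains the minimum over $\omega$.

The main obstacle is that $s$ can vanish. A space curve, for example, has a normal direction with $s=0$ at every point. We therefore use the tangential motion to carry each normal direction to a place where it is contracted.

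### 4.3 Attraction of the Extended SDE

The gradient of $\rho$ is $\omega$, which is orthogonal to the noise. Thus $\rho(X_t)$ has no martingale part. By (2),
$$L\rho=\tfrac12\operatorname{tr}S_\omega-\tfrac12\operatorname{tr}(S_\omega J)=-\tfrac\rho2\operatorname{tr}(S_\omega^2J).$$
On $\overline{\mathcal V_r}$ we have $\frac45I\le J\le\frac43I$. A path started in $\overline{\mathcal V_r}\setminus\mathcal M$ therefore stays there, and
$$\rho(X^y_t)\le\rho(y)\exp\Big(-\frac25\int_0^ts(X^y_u)\,du\Big).\tag{7}$$

**Proposition 6.** *Let $y$ range over $\overline{\mathcal V_r}\setminus\mathcal M$.*

1. *Each neighborhood of a parallel translate of $y$ contains $X^y_t$ with positive probability, for all small $t>0$.*
2. *We have $\alpha:=\sup_y\mathbb E\exp(-\frac25\int_0^1s(X_t^y)\,dt)<1$. Consequently $\mathbb E\rho(X^y_t)^p\le\alpha^{\lfloor t\rfloor}\rho(y)^p$ for $p\ge1$.*
3. *Under Assumption II, $\int_0^1s(X^y_t)\,dt>0$ almost surely.*

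The proof is in Appendix A.1.

**Corollary 7.** *For every $p\ge1$, $\ \sup_k\mathbb E[\rho(Y_k)^p;\,k<\tau]\le C_ph^{p/2}$.*

*Proof.* Let $a_k=\|\rho(Y_k)\mathbf 1_{k<\tau}\|_{L^p}$ and $N=\lceil1/h\rceil$. By (4), $a_k\le C\sqrt h$ for $k\le N$. Restart (3) from $Y_k$. Since $\rho$ is $1$-Lipschitz, (4) and Proposition 6 give $a_{k+N}\le\alpha^{1/p}a_k+C\sqrt h$. Iterating proves the claim. ∎

### 4.4 One-Step Expansion in the Normal Bundle

For $u\in T_x\mathcal M$, let $\Pi_u$ be normal parallel transport along $t\mapsto\exp_x(tu)$, $0\le t\le1$. For a function $f$ on $N\mathcal M$, put $f_x(u,z)=f(\exp_xu,\Pi_uz)$ and define
$$\mathcal Lf(x,z)=\Big(\tfrac12\Delta_u+\langle V,\nabla_u\rangle-\tfrac12\langle Kz,\nabla_z\rangle\Big)f_x(0,z),\qquad\mathcal G=\mathcal L+\tfrac14\operatorname{tr}(KD_z^2).$$
On $\mathcal P_j$, viewed as the sections of $\operatorname{Sym}^jN^*\mathcal M$, the operator $\mathcal L$ is half the connection Laplacian plus lower-order terms.

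We regard $f\in\mathcal P_{\le d}$ as a function on $\mathbb R^n$ through $y\mapsto\chi(y)f(x,\nu)$, and we set $f^h(y)=\chi(y)f(x,\nu/\sqrt h)$. We write $\|f\|_{C^i}$ for the $C^i$ norm of its coefficients.

**Lemma 8.** *Let $Y_0=y=x+\nu\in\overline{\mathcal V_{2r}}$, $\xi=P(x)\xi_0$ and $\epsilon=\sqrt h(1+|\xi|)$. For small $\epsilon$, we have $Y_1=\exp_xu+\Pi_uw$ with*
$$u=\sqrt hJ\xi+hV+O(\rho\epsilon^2+\epsilon^3),\tag{8}$$
$$w=\nu+hA-\tfrac h2\mathrm{II}(J\xi,\xi)+h^{3/2}p_y(\xi)+O(\epsilon^4),\tag{9}$$
*where $p_y$ is an odd polynomial of degree at most three with bounded coefficients. Moreover, on $\mathcal V_r$,*
$$Lf=\mathcal Lf+O(\rho^{j+1})\qquad(f\in\mathcal P_j),\tag{10}$$
$$|T_hf^h-f^h-h(\mathcal Gf)^h|\le C\|f\|_{C^3}\,h^{3/2}(1+\rho/\sqrt h)^{d+2}\qquad(f\in\mathcal P_{\le d}).\tag{11}$$

**Lemma 9.** *Let $\mathcal B$ act on $\mathcal P_{\le d}$ as an upper or lower triangular matrix of differential operators, with diagonal $\mathcal L$ and with $\mathcal B1=0$. Then $\partial_tv=\mathcal Bv$, $v(0)=f$ has a smooth solution that converges to a constant $v_\infty$. For each $i$ there is $i'$ such that*
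$$\|v(t)-v_\infty\|_{C^i}\le Ce^{-\lambda t}\|f\|_{C^{i'}} .$$

These lemmas are proved in Appendices A.2 and A.3. Theorem 4 is proved in Appendix B, independently of Theorem 5.

### 4.5 Proof of Theorem 5

First, $\gamma(\mathcal Gf)=0$ for all $f\in\mathcal P_{\le d}$. Indeed, Gaussian integration by parts shows that $\frac14\operatorname{tr}(KD_z^2f)-\frac12\langle Kz,\nabla_zf\rangle$ has mean zero under $\mathcal N(0,\frac12I)$, whatever $K$ is. Let a bar denote this fiberwise mean. Since $\Pi_u$ is an isometry, the mean of $f_x(u,\cdot)$ is $\bar f(\exp_xu)$. Hence $\overline{\mathcal Gf}=L_{\mathcal M}\bar f$, which has $\mu$-integral zero.

By Theorem 4, $\mathbb P(\tau\le k)$ is exponentially small in $1/h$, so we may subtract a constant and assume $\gamma(f)=0$. Apply Lemma 9 with $\mathcal B=\mathcal G$. Since $\gamma(v(t))$ is constant, $v_\infty=0$.

For bounded functions $F_0,F_1,\dots$ on $\mathbb R^n$, the Markov property gives
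$$\begin{aligned}\mathbb E[F_0(Y_k);k<\tau]={}&\mathbb EF_k(Y_0)-\mathbb E[F_{k-\tau}(Y_\tau);\tau\le k]\\&+\sum_{l<k}\mathbb E\big[(T_hF_{k-l-1}-F_{k-l})(Y_l);\,l<\tau\big].\end{aligned}\tag{12}$$
Take $F_i=v(t_i)^h$. The first term is $O(e^{-\lambda t_k})$, and the second is $O(h^{-d/2}\mathbb P(\tau\le k))$. By (11) and Taylor's formula in time,
$$|T_hF_i-F_{i+1}|\le Ce^{-\lambda t_i}h^{3/2}(1+\rho/\sqrt h)^{d+2}\quad\text{on }\mathcal V_r.$$
Corollary 7 therefore bounds the sum by $C\sqrt h$.

Polynomials in $(x,z)\in\mathbb R^{2n}$ are admissible test functions, and $\gamma$ is determined by its moments. This gives convergence in law. ∎

## 5 Second-Order Sampling for RLD

Now let $V=-\frac12\nabla\phi$, so that $\mu=\mu_\phi$. Besides (1), we consider the *trapezoidal variant*
$$Y_{k+1}=\hat Y_{k+1}+\tfrac h2\big(\tilde V(\hat Y_{k+1})-\tilde V(Y_k)\big),\tag{13}$$
where $\hat Y_{k+1}$ is the EM step from $Y_k$. It leaves the terms $A$ and $P$ untouched, and coincides with (1) when $\phi$ is constant. Below, $\Delta$ is the Laplacian of $\mathbb R^n$, and $L_{\mathcal M}V$ is taken componentwise in $\mathbb R^n$.

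**Theorem 10.** *Let $f\in C_b^\infty(\mathbb R^n)$ and $c<Q_0$. There is a smooth $\psi$ with $L\psi=\mu(f)-f+O(\rho^4)$ such that, for $k\le e^{c/h}$,*
$$\mathbb Ef(Y_k)=\mu(f)+h\,\mu\Big(\tfrac14\Delta f+\tfrac12Df[V]+\tfrac12D\psi[L_{\mathcal M}V]\Big)+O(h^2+e^{-\lambda t_k}).$$
*For the variant (13), Theorems 4 and 5 remain valid, and this expansion holds without the term in $\psi$.*

**Corollary 11.** *Use (1) with constant $\phi$, or (13) with any smooth $\phi$. Let $X\sim\mu_\phi$ and $G\sim\mathcal N(0,I_n)$ be independent. For $g\in C^\infty(\mathcal M)$ and $f,k$ as above,*
$$\mathbb Ef(Y_k)=\mathbb Ef\Big(X+\tfrac h2V(X)+\sqrt{h/2}\,G\Big)+O(h^2+e^{-\lambda t_k}),$$
$$\mathbb E[g(\pi Y_k);\,k<\tau]=\mu_\phi(g)+O(h^2+e^{-\lambda t_k}).$$

*Proof.* The first formula follows from Theorem 10 by Taylor expansion. For the second, take $f=\tilde g$. Then $\Delta f=\Delta_{\mathcal M}g$ on $\mathcal M$, so the coefficient of $h$ is $\frac12\mu(L_{\mathcal M}g)=0$. ∎

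*Proof of Theorem 10.* Taylor's formula and the symmetry of the Gaussian give
$$T_hF=F+hLF+h^2L_2F+O(h^3\|F\|_{C^6}),$$
where $L_2$ is a differential operator of order four with smooth coefficients.

*Step 1. Expansion of the error.* Assume $\mu(f)=0$. For $F\in\mathcal P_{\le3}$, let $\mathcal BF$ be the cubic Taylor polynomial of $LF$ in $\nu$. By (10), Lemma 9 applies to $\mathcal B$. Let $v$ start from the cubic Taylor polynomial of $f$. Its degree-zero part evolves by $L_{\mathcal M}$, so $\mu(v(t))=0$ and $v_\infty=0$. On $\mathcal V_r$,
$$T_hv(t)-v(t+h)=h^2g_t+O\big(e^{-\lambda t}(h^3+h\rho^4)\big),\qquad g_t=L_2v-\tfrac12\partial_t^2v .$$
Insert this in (12). Since $f-v(0)=O(\rho^4)$, Corollary 7 and Theorem 4 give
$$\mathbb Ef(Y_k)=h^2\sum_{l<k}\mathbb E\,g_{t_{k-l-1}}(Y_l)+O(h^2+e^{-\lambda t_k}).\tag{14}$$

Every $C^i$ norm of $g_t$ and $\partial_tg_t$ decays exponentially. Thus (14) implies, for some fixed $i$ and all test functions,
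$$|\mathbb Ef(Y_k)-\mu(f)|\le C\|f\|_{C^i}(h+e^{-\lambda t_k}).$$
Apply this bound to each $g_t$ in (14), and replace the Riemann sum by an integral. After decreasing $\lambda$, we obtain
$$\mathbb Ef(Y_k)=h\,\mu(L_2\psi)+O(h^2+e^{-\lambda t_k}),\qquad\psi=\int_0^\infty v(t)\,dt .$$
Here we used $\mu(\partial_t^2v)=0$. Since $\mathcal B\psi=-v(0)$, we have $L\psi=-f+O(\rho^4)$.

*Step 2. An integration by parts identity.* We claim that every smooth $F$ satisfies
$$\mu(L_2F)=-\tfrac14\mu(\Delta LF)-\tfrac12\mu\big(D(LF)[V]\big)+\tfrac12\mu\big(DF[L_{\mathcal M}V]\big).\tag{15}$$
It suffices to treat $F(y)=e^{\langle a,y\rangle}$. Differentiation in $a$ then gives polynomials, which are dense in $C^4$ of a ball.

Put $\ell=\langle U,a\rangle+\frac12|Pa|^2$ on $\mathcal M$. Near $\mathcal M$ we have $T_hF=e^{h\ell\circ\pi}F$, so $LF=(\ell\circ\pi)F$ and $L_2F=\frac12(\ell\circ\pi)^2F$. With gradients taken along $\mathcal M$,
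$$\Delta LF=F\Delta_{\mathcal M}\ell+2\langle\nabla\ell,\nabla F\rangle+|a|^2\ell F\quad\text{on }\mathcal M.$$
Since $L_{\mathcal M}F=\ell F$ and $\mu$ is reversible,
$$\mu(\ell F)=0,\qquad\mu(FL_{\mathcal M}\ell)=\mu(\ell^2F),\qquad\mu(\langle\nabla\ell,\nabla F\rangle)=-2\mu(\ell^2F).$$
Hence $\mu(\Delta LF)=-4\mu(L_2F)-2\mu(F\langle V,\nabla\ell\rangle)$. Also
$$F\langle V,\nabla\ell\rangle=D(LF)[V]-\langle V,a\rangle L_{\mathcal M}F,$$
and reversibility gives $\mu(\langle V,a\rangle L_{\mathcal M}F)=\mu(DF[L_{\mathcal M}V])$. This proves (15). Taking $F=\psi$ proves the expansion for (1).

*Step 3. The variant.* The added term in (13) is smooth in $(y,\sqrt h\xi,h)$, is bounded by $Ch$, and is $O(\epsilon^3)$. So (4) persists by Grönwall's inequality, and Lemma 8 persists with a different $p_y$. Beyond these two facts, the proofs of Theorems 4 and 5 use only that a step equals $\sqrt h\xi+O(h)$. They therefore apply, as does Step 1.

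Let $\tilde P_i$ be the columns of $\tilde P$. The operator $L_2$ gains the term
$$\tfrac12DF[L\tilde V]+\tfrac12\sum_iD^2F\big[\tilde P_i,D\tilde V[\tilde P_i]\big].$$
For $F=e^{\langle a,y\rangle}$ and $V_a=\langle V,a\rangle$, its $\mu$-integral is
$$\tfrac12\mu(FL_{\mathcal M}V_a)+\tfrac12\mu(\langle\nabla F,\nabla V_a\rangle)=-\tfrac12\mu(FL_{\mathcal M}V_a).$$
This cancels the last term of (15). ∎

**Remark (Projecting can lose an order).** Let $V=0$, and let $\mathcal M$ be a closed plane curve with curvature $\varkappa$. Suppose that the chain is reset to its nearest point after each step. Primes denote arclength derivatives.

For a tangent step $\eta\sim\mathcal N(0,h)$, the arclength displacement $\sigma$ solves
$$\sigma-\tfrac16\varkappa^2\sigma^3-\tfrac5{24}\varkappa\varkappa'\sigma^4=\eta\big(1-\tfrac12\varkappa^2\sigma^2-\tfrac12\varkappa\varkappa'\sigma^3\big)+\tfrac h2\varkappa\big(\varkappa\sigma+\tfrac12\varkappa'\sigma^2\big)+O(\epsilon^5).$$
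Hence
$$\sigma=\eta+\varkappa^2\big(\tfrac12h\eta-\tfrac13\eta^3\big)+\varkappa\varkappa'\big(\tfrac14h\eta^2-\tfrac7{24}\eta^4\big)+O(\epsilon^5).$$
The transition operator is therefore $g+\frac h2g''+h^2\mathcal Dg+o(h^2)$, where
$$\mathcal Dg=\tfrac18g''''-\tfrac12\varkappa^2g''-\tfrac58\varkappa\varkappa'g'.$$
Its invariant laws $\mu_h$ converge to $\mu$ and satisfy
$$\mu_h(g'')=-2h\,\mu(\mathcal Dg)+o(h)=-\tfrac34h\,\mu(\varkappa\varkappa'g')+o(h).$$
Since $\mu(g'')=0$, taking $g=\varkappa^2$ gives a nonzero bias of order $h$ unless the curve is a circle.

## 6 Conclusion

The extrinsic scheme was introduced as a device in a proof, but it is a metastable sampler in its own right. Curvature produces both its normal errors and the force that removes them. The balance between the two is a Gaussian layer of variance $h/2$, and the same blur accounts for the whole first-order bias when there is no drift.

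**Limitations and Future Works.** (i) The scheme evaluates its coefficients at $\pi Y_k$, so it does not avoid computing nearest points. (ii) We identify the exact lifetime exponent only under Assumptions II and III. Without III we have two-sided bounds, and without II our lower bound has an unspecified positive exponent. (iii) The relaxation rate $\lambda$ comes from a compactness argument, and noncompact manifolds are not covered.

## Appendix A. Omitted Proofs in Section 4

### A.1 Proof of Proposition 6

*Step 1. Polar coordinates.* Write (3) in Stratonovich form. The noise fields are the columns $\tilde P_i$, and the drift equals $V$ on $\mathcal M$. All these fields are tangent to $\mathcal M$. In a local orthonormal trivialization of $N\mathcal M$, the fiber component of each is therefore $B(x,\nu)\nu$ for a smooth matrix $B$. In polar coordinates this reads
$$\dot\rho=\rho\langle B\omega,\omega\rangle,\qquad\dot\omega=B\omega-\langle B\omega,\omega\rangle\omega .$$
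Thus the SDE lifts smoothly to $\mathbb S\times[0,3r)$, including $\rho=0$.

A horizontal curve $c(t)$ solves $\dot c=\tilde P(c)a(t)$ with control $a=(I-\rho S_\omega)\dot x$. By continuity, the lifted equation also holds at $\rho=0$. If the curve is traversed in a short time, the drift changes its endpoint arbitrarily little. The support theorem now gives claim 1, also for the lifted process at $\rho=0$.

*Step 2. Contraction.* Every $\omega\in\mathbb S$ has a parallel translate with $s>0$. Otherwise $\dot\omega=-S_\omega\dot x=0$ along every curve. The constant vector $\omega$ would then be normal to $\mathcal M$ everywhere, contrary to Assumption I.

By Step 1 and path continuity, $\mathbb E\exp(-\frac25\int_0^1s\,dt)<1$ at every starting point in $\mathbb S\times[0,r]$. This expectation is continuous in the starting point, so compactness gives $\alpha<1$. The moment bound follows from (7) and the Markov property.

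*Step 3. Assumption II.* Suppose that $s(X^y_t)=0$ for all $t\in[0,1]$ on an event of positive probability. If a smooth function $F$ vanishes along the path on this event, then so does the quadratic variation $\int\sum_i(\tilde P_iF)^2dt$. Hence every $\tilde P_iF$ vanishes along the path, almost surely on the event. By induction, all iterated derivatives of $s$ along the fields $\tilde P_i$ vanish at $y$.

It follows that $s$ vanishes to infinite order at $t=0$ along each smooth horizontal curve from $y$. The same is then true of $\dot\omega=-S_\omega\dot x$, and of
$$\frac d{dt}\langle\omega(0),x(t)\rangle=\langle\omega(0)-\omega(t),\dot x(t)\rangle .$$
The curve $x(t)$ is arbitrary. So $\langle\omega(0),\cdot-x(0)\rangle$ vanishes to infinite order on $\mathcal M$ at $x(0)$, contradicting Assumption II. ∎

### A.2 Proof of Lemma 8

*Step 1. Coordinates.* The Gauss and Weingarten formulas give
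$$\exp_xu+\Pi_uw=x+w+(I-S_w)u+\tfrac12\mathrm{II}\big(u,(I-S_w)u\big)-\tfrac12(\nabla_uS)_wu+O(|u|^3).$$
The differential at $(0,\nu)$ is invertible. With $\eta=\sqrt h\xi$, the equation $\exp_xu+\Pi_uw=y+hU+\eta$ therefore determines $(u,w)$ smoothly in $(y,\eta,h)$.

Its normal component first gives $w-\nu=O(\epsilon^2)$. Its tangential component then gives (8). Substituting back gives (9) up to $O(\epsilon^3)$. The Taylor terms of size $\epsilon^3$ are cubic in $\eta$ or are $h$ times a linear function of $\eta$. They are odd in $\xi$, which proves (9).

*Step 2. Moments.* We restrict all expectations to $|\xi|\le h^{-1/8}$. This preserves parity and costs less than any power of $h$. For an orthonormal basis $E_i$ of $T_x\mathcal M$,
$$\sum_i\mathrm{II}(S_\nu E_i,E_i)=K\nu,\qquad\operatorname{Cov}\mathrm{II}(\xi,\xi)=2K .$$
Put $z=\nu/\sqrt h$ and $b=(w-\nu)/\sqrt h$. By (8) and (9), up to errors $O(h^{3/2}(1+|z|)^2)$,
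$$\mathbb Eu=hV,\quad\mathbb E\,u\otimes u=hI,\quad\mathbb Eb=-\tfrac h2Kz,\quad\mathbb E\,b\otimes b=\tfrac h2K,\quad\mathbb E\,u\otimes b=0 .$$
The last relation holds because the leading part of $u$ is odd in $\xi$ and that of $b$ is even. Also $\mathbb E(|u|+|b|)^3=O(h^{3/2})$. Expanding $f_x(u,z+b)$ to second order proves (11).

For (10), fix $y$ and let $h\to0$ in $(T_hf-f)/h$. The variable $u$ has limiting drift $V+O(\rho)$ and covariance $I+O(\rho)$. The variable $w$ has limiting drift $-\frac12K\nu+O(\rho^2)$ and zero covariance. The $u$-derivatives of $f_x$ are $O(\rho^j)$, and its $w$-derivative is $O(\rho^{j-1})$. This gives (10). ∎

### A.3 Proof of Lemma 9

Let $f\in\mathcal P_j$ with $j\ge1$. The function $F(t,y)=\mathbb Ef(X^y_t)$ is smooth and solves $\partial_tF=LF$. Proposition 6 gives $|F|\le C\alpha^{\lfloor t\rfloor}\|f\|_{C^0}\rho^j$ on $\mathcal V_r$. By (10), its Taylor term of degree $j$ in $\nu$ solves $\partial_tF_j=\mathcal LF_j$. Uniqueness for this parabolic system yields
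$$\|e^{t\mathcal L}f\|_{C^0}\le Ce^{-\lambda t}\|f\|_{C^0}.$$
For $j=0$, the same holds after subtracting $\mu(f)$. Parabolic regularity upgrades these bounds to every $C^i$ norm.

Now solve the triangular system one component at a time by Duhamel's formula. Each stage loses finitely many derivatives and may decrease $\lambda$.

If the off-diagonal entries lower the degree, start from degree $d$. All positive degrees decay. Degree zero has an exponentially decaying source, and so converges exponentially to a constant.

If they raise the degree, use $\mathcal B1=0$ to subtract $\mu(f|_{\mathcal M})$, and start from degree zero. Then every component decays. ∎

## Appendix B. Proof of Theorem 4

### B.1 The Exponent

Let $\varkappa_1\le\dots\le\varkappa_m$ be the eigenvalues of $S_\omega$. By (6),
$$H_y(\theta):=\log\mathbb Ee^{\theta R_y(\xi)}=\frac12\sum_i\Big[\theta\varkappa_i-\log\Big(1+\frac{\theta\varkappa_i}{1-\rho\varkappa_i}\Big)\Big].$$
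For $0<\rho\le r$, this is finite on $[0,3\rho]$. There it satisfies
$$H_y(0)=0,\qquad H_y''\ge\tfrac29s(y),\tag{16}$$
and (5) is the equation $H_y(\theta)=0$.

Consider one summand, and put $t=\rho\varkappa_i\ne0$ and $v=\theta\varkappa_i$. Its nonzero root is given by $1-t=v/(e^v-1)$, which defines $v$ as an increasing function of $t<1$. Let $\beta(t)=v/t$, so that the root is $\theta=\rho\beta(t)$. The quantity
$$\frac1{\beta(t)}=\frac1v-\frac1{e^v-1}$$
is the mean of the density proportional to $e^{-vu}$ on $[0,1]$. Hence $\beta$ is continuous and strictly increasing, with $\beta(0)=2$.

At $\theta=\rho+\rho/(1-t)$, the bracket equals $t+\frac t{1-t}+2\log(1-t)$. This vanishes at $t=0$ and has derivative $t^2/(1-t)^2$, so it has the sign of $t$. Thus $\beta(t)$ lies between $2$ and $1+\frac1{1-t}$.

Each nonzero summand is convex, and is negative exactly between its two roots. Therefore $\theta_\omega(\rho)$ exists, is unique, and satisfies
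$$\rho+\frac\rho{1+\kappa\rho}\le\rho\beta(-\kappa\rho)\le\rho\beta(\rho\varkappa_1)\le\theta_\omega(\rho)\le\rho\beta(\rho\varkappa_m)\le\rho+\frac\rho{1-\kappa\rho}\le\frac73\rho .\tag{17}$$
The ratio $\theta_\omega(\rho)/\rho$ is continuous on $\mathbb S\times[0,r]$. This follows from the implicit function theorem where $\rho S_\omega\ne0$, and from (17) elsewhere.

For the sphere of radius $1/\kappa$, the outer side gives $Q_{\rm sph}(r)=\int_0^r\rho\beta(-\kappa\rho)\,d\rho$, in every dimension. So (17) proves the first two inequalities of claim 3.

At a point of $\mathcal M$ farthest from the origin, the outward radial normal has $S_\omega<0$. Hence $Q(r)<r^2$, which completes claim 3. By (17), a component attaining $Q(r)$ must then contain some $\omega$ with $\varkappa_1<0$.

### B.2 Lower Bound on the Lifetime

Fix $0<q<Q(r)$. For each component, choose a smooth $\vartheta_{\mathcal C}\ge0$ on $[0,2r]$ such that
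$$0<\vartheta_{\mathcal C}<\theta_{\mathcal C}\ \text{ on }(0,r],\qquad\int_0^r\vartheta_{\mathcal C}=q .$$
Define $\Phi(x+\rho\omega)=\int_0^\rho\vartheta_{\mathcal C}$ for $\omega\in\mathcal C$ and $\rho\le r$, and set $\Phi=q$ outside $\mathcal V_r$. This function is Lipschitz, and $\Phi\le\frac76\min(\rho,r)^2$.

*Step 1. Large steps.* We claim that
$$\Phi(y+\eta)-\Phi(y)\le\tfrac13|\eta|^2\qquad(y\in\mathcal V_r,\ \eta\in T_{\pi y}\mathcal M).\tag{18}$$
This is immediate if $|\eta|\ge2r$. Otherwise, let $v=\eta/|\eta|$ and follow $y_t=y+tv$ until time $|\eta|$ or until it leaves $\mathcal V_r$. It suffices to stop there, because $\Phi$ is maximal outside the tube.

The point $\pi y_t$ moves at speed at most $\frac43$. Hence the normal part of $v$ at $\pi y_t$ has length at most $\frac43\kappa t$. By (2),
$$\frac{d^2}{dt^2}\frac{\rho(y_t)^2}2\le\frac15+\frac{16}9\kappa^2t^2,$$
and the first derivative vanishes at $t=0$. Since $0\le\vartheta_{\mathcal C}\le\frac73\rho$ and $\kappa t\le\frac12$, integrating twice gives
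$$\Phi(y_t)-\Phi(y)\le\tfrac73\big(\tfrac1{10}+\tfrac1{27}\big)t^2\le\tfrac13t^2 .$$
This proves (18). For one step of the chain from $y\in\mathcal V_r$, it follows that
$$Z:=\frac{\Phi(Y_1)-\Phi(y)}h\le\tfrac13|\xi|^2+C,\qquad\mathbb E_ye^Z\le C.\tag{19}$$

*Step 2. A supermartingale.* Fix $0<\delta<r$ with $2\delta^2<q$, and let $\mathcal A=\{\delta<\rho<r\}$. Let $y\in\mathcal A$ and $\vartheta=\vartheta_{\mathcal C}(\rho(y))$. On $\{|\xi|\le h^{-1/8}\}$, we have $\rho(Y_1)=|w|$, so (9) gives
$$Z\le\vartheta R_y(\xi)+\sqrt h\,p(\xi)+Ch(1+|\xi|)^4,$$
where $p$ is an odd polynomial of degree at most three with bounded coefficients. On this event,
$$e^Z\le e^{\vartheta R_y}\big(1+\sqrt h\,p+Ch(1+|\xi|)^6\big).$$
The term in $p$ integrates to zero. The last term contributes $O(h)$, because $\vartheta R_y\le C+\frac7{30}|\xi|^2$. By (19), the complementary event also contributes $O(h)$.

If $s(y)>0$, then (16) gives $H_y(\vartheta)\le-\frac19s(y)\,\vartheta(\theta_\omega-\vartheta)$. If $s(y)=0$, then $H_y=0$. So there are $c_1,C_1>0$ such that
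$$\mathbb E_ye^Z\le\exp\big(C_1h-c_1s(y)\big)\qquad(y\in\mathcal A).\tag{20}$$

Start the chain at a point with $\rho\le\delta$, and define
$$\sigma=\min\{k\ge1:Y_k\notin\mathcal A\},\qquad\mathcal E=\{\sigma<\infty,\ \rho(Y_\sigma)\ge r\},\qquad I=\sum_{1\le l<\sigma}\big(C_1h-c_1s(Y_l)\big).$$
Use (19) for the first step, (20) afterwards, and optional stopping. This yields
$$\mathbb E[e^{-I};\mathcal E]\le Ce^{-(q-2\delta^2)/h}.\tag{21}$$

*Step 3. Removing the weight.* Let $b>0$ and $N=\lceil1/h\rceil$, and put
$$\alpha_h=\sup_{y\in\mathcal A}\mathbb E_y\Big[\exp\Big(-bc_1\sum_{l<N}s(Y_l)\Big);\ Y_0,\dots,Y_{N-1}\in\mathcal A\Big].$$
Let $h\to0$ while the starting points converge to some $y\in\overline{\mathcal A}$. By (4), $h\sum_{l<N}s(Y_l)$ converges in probability to $\int_0^1s(X^y_t)\,dt$. Since $bc_1/h\to\infty$,
$$\limsup_{h\to0}\alpha_h\le\alpha_0:=\sup_{y\in\overline{\mathcal A}}\mathbb P\Big(\int_0^1s(X^y_t)\,dt=0\Big).$$
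Proposition 6 gives $\alpha_0\le\alpha<1$, and $\alpha_0=0$ under Assumption II.

Choose $b$ with $e^{2bC_1}\alpha_0<1$. Splitting the excursion into blocks of $N$ steps gives
$$\mathbb E[e^{bI};\sigma<\infty]\le\sum_{j\ge0}e^{2bC_1(j+1)}\alpha_h^j\le C .$$
By Hölder's inequality and (21),
$$\mathbb P(\mathcal E)\le\mathbb E[e^{-I};\mathcal E]^{\frac b{1+b}}\,\mathbb E[e^{bI};\mathcal E]^{\frac1{1+b}}\le C\exp\Big(-\frac b{1+b}\cdot\frac{q-2\delta^2}h\Big).$$

If $\tau\le k$, then an excursion of type $\mathcal E$ begins at one of the steps $0,\dots,k-1$. A union bound proves claim 1 with some $Q_0>0$. Under Assumption II, every $b$ is allowed. Taking $b$ large, $\delta$ small and $q$ close to $Q(r)$ gives $Q_0=Q(r)$. ∎

### B.3 Upper Bound on the Lifetime

Let $\mathcal C$ attain the minimum defining $Q(r)$. Let $\bar\theta$ be a smooth positive function on $[0,2r]$ with the following property:

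$(*)$ For each $\rho\in(0,r]$, every $\omega\in\mathcal C$ has a parallel translate $\omega'$ with $s(\omega')>0$ and $\theta_{\omega'}(\rho)<\bar\theta(\rho)$.

By (17) and Step 2 of Appendix A.1, any $\bar\theta>\rho+\rho/(1-\kappa\rho)$ satisfies $(*)$. The integral of this bound over $[0,r]$ is at most $r^2+\frac49\kappa r^3$.

Under Assumption III, any $\bar\theta>\theta_{\mathcal C}$ on $[0,r]$ satisfies $(*)$. By density, it suffices that the open set $\{\omega\in\mathcal C:s>0,\ \theta_\omega(\rho)<\bar\theta(\rho)\}$ be nonempty. This is clear if the minimum $\theta_{\mathcal C}(\rho)$ is attained where $s>0$. Otherwise the minimum is $2\rho$, and by connectedness of $\mathcal C$ some zero of $s$ is a limit of points with $s>0$.

Claim 2 will therefore follow from
$$\limsup_{h\to0}h\log\mathbb E\tau\le\int_0^r\bar\theta.\tag{22}$$

We use the following consequence of (4) and continuity in the initial point. If an open set contains $X_t^{y_0}$ with positive probability, then it contains $Y_{\lceil t/h\rceil}$ with probability bounded below, for all starting points near $y_0$ and all small $h$.

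*Step 1. A test function.* By Appendix B.1, there are $x_0\in\mathcal M$, a normal $\omega_0\in\mathcal C$ at $x_0$, and a unit tangent vector $v$ with $\langle S_{\omega_0}v,v\rangle<0$. Fix a small $a>0$ and put $y_1=x_0+av$. Its normal coordinate is $-\frac12a^2\mathrm{II}(v,v)+O(a^3)$. So $0<\rho(y_1)<r$, and its direction lies in $\mathcal C$.

Fix $0<\delta<\rho(y_1)$. For $\omega\in\mathcal C$ and $0<\rho<r+a$, put
$$\Psi(x+\rho\omega)=\int_\delta^\rho\bar\theta,\qquad F=(e^{\Psi/h}-1)^+,$$
and set $F=0$ elsewhere. We will assign to each $y\in\mathcal V_r$ a number of steps $N(y)\le C/h$ such that
$$\mathbb E_yF(Y_{N(y)})\ge F(y)+e^{-a^2/h}.\tag{23}$$
Let $\mathcal K=\{x+\rho\omega:\omega\in\mathcal C,\ \delta\le\rho\le r\}$.

*Step 2. Points outside $\mathcal K$.* Here $F(y)=0$. By Proposition 6, the diffusion started anywhere in $\overline{\mathcal V_r}$ reaches any neighborhood of $x_0$ with positive probability: it first approaches $\mathcal M$ and then moves horizontally. By compactness, the chain does so with probability bounded below, after a prescribed number of steps at most $C/h$.

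Next require $\sqrt h\xi_k$ to lie in a small fixed ball around $av$. This has probability at least $e^{-3a^2/(4h)}$. It brings the chain close to $y_1$, where $F\ge1$ for small $h$. This proves (23) outside $\mathcal K$.

*Step 3. Points of $\mathcal K$.* Fix $y_0\in\mathcal K$, and let $y'$ be its translate given by $(*)$. By convexity, $\mathbb Ee^{\bar\theta R_{y'}}>1$, where $\bar\theta$ is evaluated at $\rho(y')$. This remains true after restricting to $|\xi_0|\le\Lambda$ for a large $\Lambda$. On that event, and for $y$ near $y'$, (9) gives
$$\frac{\Psi(Y_1)-\Psi(y)}h=\bar\theta(\rho(y))R_y(\xi)+O(\sqrt h).$$
Hence there are $c_2>0$ and a ball $B$ centered at $y'$, inside the domain of $\Psi$, such that
$$\mathbb E_y\big[e^{(\Psi(Y_1)-\Psi(y))/h};\ |\xi_0|\le\Lambda\big]\ge e^{c_2}\qquad(y\in B).$$

Normalize the integrand to obtain a new transition kernel on $B$. Its density is even in $\xi_0$ up to a factor $1+O(\sqrt h)$. Its increments thus have mean $O(h)$ and second moment $O(h)$. By Doob's inequality, there is $t_*>0$ such that the new chain, started in the concentric ball of half the radius, stays in $B$ for $N_*=\lceil t_*/h\rceil$ steps with probability at least $\frac12$. Undoing the change of measure gives, for such starting points,
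$$\mathbb E_y\big[e^{\Psi(Y_{N_*})/h};\,Y_{N_*}\in B\big]\ge\tfrac12e^{(\Psi(y)+c_2t_*)/h}.\tag{24}$$

Note that $\Psi(y')=\Psi(y_0)$. Choose small neighborhoods of $y'$ and $y_0$ on which $|\Psi-\Psi(y_0)|<c_2t_*/4$. By Proposition 6, after shrinking the latter, the chain passes from it to the former with probability bounded below. Following this passage by (24) gives $N\le C/h$ such that, for $y$ near $y_0$ and small $h$,
$$\mathbb E_yF(Y_N)\ge2e^{\Psi(y)/h}-1 .$$
For $y\in\mathcal K$, the right side is at least $F(y)+1$. A finite cover of $\mathcal K$ completes the proof of (23).

*Step 4. Final bound.* Observe the chain after successive blocks of $N(y)$ steps. Let $\mathsf n$ be the number of blocks until it is first observed outside $\mathcal V_r$. Since $F$ is bounded and nonnegative, (23) and optional stopping give $\mathbb E\mathsf n\le e^{a^2/h}\sup F$. Since $\tau\le C\mathsf n/h$,
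$$\limsup_{h\to0}h\log\mathbb E\tau\le a^2+\int_0^{r+a}\bar\theta .$$
Letting $a\to0$ proves (22). The final assertion of Theorem 4 follows from claims 1 and 2 and Markov's inequality. ∎

## References

L. Ambrosio and H. M. Soner. Level set approach to mean curvature flow in arbitrary codimension. *J. Differential Geom.*, 43, 1996.

J. Armstrong and T. King. Curved schemes for stochastic differential equations on, or near, manifolds. *Proc. R. Soc. A*, 478, 2022.

J. Baumgarte. Stabilization of constraints and integrals of motion in dynamical systems. *Comput. Methods Appl. Mech. Engrg.*, 1, 1972.

K. Bharath, A. Lewis, A. Sharma, and M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. *J. Mach. Learn. Res.*, 26, 2025.

G. Ciccotti, T. Lelièvre, and E. Vanden-Eijnden. Projection of diffusions on submanifolds: application to mean force computation. *Comm. Pure Appl. Math.*, 61, 2008.

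M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

E. P. Hsu. *Stochastic Analysis on Manifolds*. American Mathematical Society, 2002.

J. Jacod and P. Protter. Asymptotic error distributions for the Euler method for stochastic differential equations. *Ann. Probab.*, 26, 1998.

K. Jeon, M. Muehlebach, and M. Tao. Fast non-log-concave sampling under nonconvex equality and inequality constraints with landing. In *NeurIPS*, 2025.

Y. Kifer. A discrete-time version of the Wentzell–Freidlin theory. *Ann. Probab.*, 18, 1990.

T. G. Kurtz and P. Protter. Wong–Zakai corrections, random evolutions, and simulation schemes for SDEs. In *Stochastic Analysis*. Academic Press, 1991.

A. Laurent and G. Vilmart. Order conditions for sampling the invariant measure of ergodic stochastic differential equations on manifolds. *Found. Comput. Math.*, 22, 2022.

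B. Leimkuhler and C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*, 2013.

D. Nguyen and S. Sommer. Second-order differential operators, stochastic differential equations and Brownian motions on embedded manifolds. arXiv:2406.02879, 2024.

J. Simons. Minimal varieties in Riemannian manifolds. *Ann. of Math.*, 88, 1968.

D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In *Proc. Sixth Berkeley Symposium*, volume III, 1972.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, 8, 1990.

G. Vilmart. Postprocessed integrators for the high order integration of ergodic SDEs. *SIAM J. Sci. Comput.*, 37, 2015.

Z. Zhan and M. Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler–Maruyama scheme. arXiv:2603.03626, 2026.

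R. Zhang, Q. Liu, and X. T. Tong. Sampling in constrained domains with orthogonal-space variational gradient descent. In *NeurIPS*, 2022.

W. Zhang. Ergodic SDEs on submanifolds and related numerical sampling schemes. *ESAIM Math. Model. Numer. Anal.*, 54, 2020.
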